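\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bmb}{\bm{b}}
\newcommand{\bms}{\bm{s}}
\newcommand{\bmv}{\bm{v}}
\newcommand{\bmx}{\bm{x}}
\newcommand{\bmy}{\bm{y}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}

\title{Computing the matrix exponential with one, two and three rounds of inexact shifted solves}
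\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how many shifted linear systems must be solved to compute $\rme^A\bmb$ with error $\eps$ in a given number of parallel rounds. We allow every deterministic algorithm that accesses $A$ only through solves with relative residual at most $\delta$, and we take the worst case over matrices with numerical range in a set $W$. Here $W$ is any closed convex subset of the closed left half plane that contains $0$, contains a point of modulus $\log(1/\eps)$, and contains no vertical half-line. We assume that $\eps$ is small and that $\eps/\delta$ exceeds a fixed power of the cost with exact solves.
There are three regimes. One round, which includes all quadrature formulas, can be more expensive than exact computation by an unbounded factor, even for Hermitian matrices. A second round removes this loss for sectors and parabolic regions, but not for wide half-strips. Three rounds attain, for every such $W$, the order of cost of the best sequential algorithm with exact solves.
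\end{abstract}

\section{Introduction}
For $A\in\bbC^{n\times n}$ and $\bmb\in\bbC^n$, the vector
\[
 \rme^A\bmb=\sum_{k=0}^\infty \frac{1}{k!}A^k\bmb
\]
is the basic ingredient of exponential integrators \cite{HO}. Many methods reduce its computation to shifted linear systems $(zI-A)\bmy=\bmv$. Among them are rational Krylov methods \cite{Gu} and quadrature on contours \cite{WT,DW}. Quadrature gives a formula
\begin{equation}\label{eq:quad}
 \rme^A\bmb\approx c_0\bmb+\sum_{k=1}^N c_k(z_kI-A)^{-1}\bmb ,
\end{equation}
whose attraction is that all $N$ systems can be solved at the same time.

Tatsuoka, Sogabe, Kemmochi and Zhang \cite{TSKZ} obtained such a formula for non-Hermitian matrices from the double exponential formula of Ooura and Mori \cite{OM}. Its nodes lie on a vertical line, and they observed that accuracy is lost if the line is placed far from the spectrum. Further formulas for non-Hermitian problems are given in \cite{HBMW,ST,DP,TMS}. A common difficulty is that distant nodes give fast convergence but large weights $c_k$, which amplify the errors of the solves.

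With exact solves, the optimal geometric rate on a sector is known from Gonchar and Rakhmanov \cite{GR}, and the corresponding pole distribution from Xue and Zhang \cite{XZ}. With inexact solves, the results known to us concern particular constructions. A fixed hyperbolic contour gives the rate $\exp(-cN/\log N)$ \cite{LP}, and expanding contours must be balanced against rounding errors \cite{LPS,We,DW}. The growth of the weights is also discussed in \cite{DP,GS}. Calvetti, Gallopoulos and Reichel \cite{CGR} reduce cancellation by applying several partial fraction expansions in succession, which gives up some parallelism.

The question behind this study is whether these losses are unavoidable, and how much parallelism must be given up to remove them. We answer it for deterministic algorithms that access $A$ only through inexact solves. Let $L=\log(1/\eps)$, where $\eps$ is the required error. Let $\delta$ be the relative residual of the solves, and let $\kappa=\min\{\log(\eps/\delta),L\}$. Suppose that the numerical range of $A$ is known to lie in a convex set $W$, and let $\omega(t)$ be the largest modulus of a point of $W$ with real part at least $-t$. Under assumptions \eqref{eq:W} and \eqref{eq:hyp} below, the optimal worst-case number of solves has the order
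\[
 L\sum_t\frac{\omega(t)}{t}\quad\text{in one round},\qquad
 \sum_t\omega(t)\quad\text{in two rounds},\qquad
 \omega(L)\quad\text{in three or more},
\]
where $t$ runs through $L,L/2,L/4,\dots$ down to $\kappa$. For example, for skew-Hermitian matrices of norm at most $L$ and $\delta=\eps L^{-6}$, these orders are $L^2/\log L$, $L\log L$ and $L$. The lower bounds allow adaptive shifts, arbitrary right-hand sides and nonlinear postprocessing.

Several earlier ideas are used. The reduction from algorithms to rational functions adapts the resisting oracle of Nemirovsky \cite{Ne} to inexact answers. Potential theory was used to rule out fast stable approximation, for a different problem, by Platte, Trefethen and Kuijlaars \cite{PTK}. The key step for two rounds is an elementary version of the cross theorem for separately analytic functions \cite{Si}. The algorithms start from an expansion in a Cayley transform, as in the method of Weeks \cite{Wk}. Lemma~\ref{lem:level} extends to Blaschke products the $\alpha$-circulant approximation of Bini \cite{Bi}, and the three-round algorithm is modeled on one correction step of the ParaDiag iteration \cite{Ga}. The nodes and weights for one round are those of a Clark measure \cite{Cl}.

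Section~\ref{sec:model} describes the model and states the results. The lower bounds are proved in Section~\ref{sec:lower}, and the algorithms are given in Section~\ref{sec:upper}. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} concludes the paper.

\section{Rounds of inexact shifted solves}\label{sec:model}
We use the 2-norm and assume $\|\bmb\|=1$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. The numerical range of $A$ is denoted by $\calW(A)$. By the theorem of Crouzeix and Palencia \cite{CP},
\begin{equation}\label{eq:CP}
 \|f(A)\|\le(1+\sqrt2)\max_{z\in\calW(A)}|f(z)|
\end{equation}
whenever $f$ is holomorphic near $\calW(A)$.

We are given a set $W\supset\calW(A)$ such that
\begin{equation}\label{eq:W}
 W\text{ is closed and convex},\qquad 0\in W\subset\{z:\Re z\le0\}.
\end{equation}
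Any closed convex set with a rightmost point can be brought to this position by a translation. A \emph{solve} takes $z\notin W$ and $\bmv\in\bbC^n$, and returns some $\bmy$ with
\begin{equation}\label{eq:solve}
 \|\bmv-(zI-A)\bmy\|\le\delta\|\bmv\| .
\end{equation}
This is the usual stopping criterion of an iterative solver. It implies
\begin{equation}\label{eq:fwd}
 \|\bmy-(zI-A)^{-1}\bmv\|\le\delta\|\bmv\|/\dist(z,W).
\end{equation}

In each \emph{round}, an algorithm submits a list of pairs $(z,\bmv)$ and then receives the answers. The lists and the output $\bmx$ may be arbitrary functions of $W,\eps,\delta,n,\bmb$ and the answers already received. The algorithm has no other access to $A$, and its other operations are exact and free. Let $N_m$ be the least $N$ with the following property: for every $n$ and $\bmb$, some algorithm with at most $m$ rounds and $N$ solves in total guarantees $\|\bmx-\rme^A\bmb\|\le\eps$ for all $A$ with $\calW(A)\subset W$ and all answers satisfying \eqref{eq:solve}. We allow $m=\infty$.

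Define
\begin{gather*}
 \omega(t)=\sup\{|z|:z\in W,\ \Re z\ge-t\},\qquad L=\log(1/\eps),\qquad \Lambda=\omega(L),\\
 K=\eps/\delta\in(0,\infty],\qquad \kappa=\min\{\log K,L\},\qquad
 T=\{2^{-j}L:\ j=0,1,\dots,\ \ 2^{-j}L\ge\kappa\}.
\end{gather*}

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ with the following property. If $W$ satisfies \eqref{eq:W} and
\begin{equation}\label{eq:hyp}
 0<\eps\le\eps_0,\qquad L\le\Lambda<\infty,\qquad 0\le\delta\le\eps\Lambda^{-6},
\end{equation}
then
\[
 N_1\asymp S_1:=L\sum_{t\in T}\frac{\omega(t)}t,\qquad
 N_2\asymp S_2:=\sum_{t\in T}\omega(t),\qquad
 N_m\asymp\Lambda\quad(3\le m\le\infty).
\]
If $\kappa<L$, the order of $N_1$ is attained by a formula \eqref{eq:quad} with all nodes on the line $\Re z=\kappa/4$.
\end{theorem}

The condition $\Lambda<\infty$ says that $W$ contains no vertical half-line, and $\Lambda\ge L$ says that $W$ contains a point of modulus $L$. The last condition in \eqref{eq:hyp} allows the errors of the solves to be amplified by a polynomial in the optimal number of solves. The constants in the theorem do not depend on $W$.

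The upper bound for three rounds comes from a statement about all bounded rational functions.

\begin{theorem}\label{thm:three}
Let $W$ be the closed left half plane, let $\delta>0$, and let $r$ be a rational function of degree $d\ge1$ with $|r|\le1$ on $W$. There is an algorithm with three rounds and at most $5d$ solves whose output satisfies $\|\bmx-r(A)\bmb\|\le Cd^5\delta$ whenever $\calW(A)\subset W$.
\end{theorem}

Except in the proof of Theorem~\ref{thm:three}, we assume \eqref{eq:W} and \eqref{eq:hyp} from now on. By decreasing $\eps_0$, we may take $L$ and $\kappa$ larger than any absolute constant. The function $\omega$ is nondecreasing. Since $W$ is convex and contains $0$, the function $\omega(t)/t$ is nonincreasing. Hence
\begin{equation}\label{eq:omega}
 \omega(2t)\le2\omega(t),\qquad \omega(t)\ge t\quad(0<t\le L),\qquad |T|\le L,\qquad S_2\le S_1\le\Lambda^2.
\end{equation}

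\section{Lower bounds on the number of solves}\label{sec:lower}
We first extract a rational approximation $r$ of $\rme^z$ from an arbitrary algorithm. We then show that $r$ needs many poles in certain half disks, and we add up these local counts. For $t\in T$, fix $\zeta_t\in W$ with $\Re\zeta_t\ge-t$ and $|\zeta_t|=\omega(t)$, and let $\Gamma_t$ be the segment $[0,\zeta_t]$.

\subsection{Reduction to rational functions}
Let $\mu$ be a probability measure whose support is an infinite compact subset of $W$. In an orthogonal sum of copies of $L^2(\mu)$, let $e_k$ denote the constant function $1$ in the $k$th copy.

\begin{lemma}\label{lem:red}
Suppose that $N_m<\infty$. There are $N\le N_m$, points $z_1,\dots,z_N\notin W$ divided into at most $m$ successive rounds, vectors $V_k,Y_k,X\in\bigoplus_{i=0}^NL^2(\mu)$, and numbers $\delta_k\ge\delta\|V_k\|$ such that:
\begin{enumerate}
\item $V_k$ is a linear combination of $e_0$ and the $Y_j$ of earlier rounds;
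\item $Y_k=\phi_k\cdot(V_k+\delta_ke_k)$, where $\phi_k(z)=1/(z_k-z)$;
\item $X$ is a linear combination of $e_0,Y_1,\dots,Y_N$, and $\|X-\rme^ze_0\|\le2\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the sum of copies of $L^2(\mu)$ labeled $0,1,\dots,N_m$ and $1',\dots,(N_m+1)'$. Let $M$ be multiplication by $z$ on $\mathcal H$. Choose $q$ with $2\sum_{j>q}\|M\|^j/j!\le\eps$, and run an optimal algorithm in dimension $n=2N_m+q+2$. During the run we build an isometry $U$ from a growing subspace of $\bbC^n$ into $\mathcal H$, starting with $U\bmb=e_0$.

When a round is submitted, we first go through its pairs $(z_k,\bmv_k)$ in order. If $\bmv_k$ is not in the domain of $U$, we map its normalized component orthogonal to the domain to $e_{k'}$. This is possible because the copy $k'$ has not been used before. Next, for each pair of the round, put
\[
 \tilde Y_k=\phi_k\cdot(U\bmv_k+\delta\|\bmv_k\|e_k).
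\]
We enlarge the domain of $U$ by at most one dimension so that its range contains $\tilde Y_k$, and we answer $\bmy_k=U^{-1}\tilde Y_k$. The output $\bmx$ is treated like a right-hand side, with the last primed copy. Finally, we extend $U$ to $\bbC^n$ so that its range contains $Me_0,\dots,M^qe_0$.

Set $A=U^*MU$. Then $\calW(A)\subset W$ by convexity, and
\[
 \bmv_k-(z_kI-A)\bmy_k=-\delta\|\bmv_k\|U^*e_k .
\]
Thus all answers satisfy \eqref{eq:solve}. The same completion is possible after any round, so the algorithm never requests more than $N_m$ solves. We have $UA^j\bmb=M^je_0$ for $j\le q$. Hence $\|U\rme^A\bmb-\rme^ze_0\|\le\eps$ and $\|U\bmx-\rme^ze_0\|\le2\eps$. To obtain $V_k,Y_k,X$, delete the primed components of $U\bmv_k,\tilde Y_k,U\bmx$, and put $\delta_k=\delta\|\bmv_k\|$.
\end{proof}

Let $r$ be the component of $X$ with label $0$. By induction over the solves,
\begin{equation}\label{eq:r}
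 r(z)\prod_{k=1}^N(z-z_k)\text{ is a polynomial of degree at most }N,\qquad \|r-\rme^z\|_{L^2(\mu)}\le2\eps .
\end{equation}
The other components of $X$ record the effect of the errors of the solves.

\subsection{Patches}
Let $\Gamma\subset W$ be a segment, $t\ge1$, and $p\in\Gamma$ with $\Re p\ge-t$. Choose complex numbers $u,v$ of modulus one, parallel and perpendicular to $\Gamma$ respectively, with nonnegative real parts. Then $\Re u+\Re v\ge1$. We introduce the coordinate $s$ by $z=p+t(u\Re s+v\Im s)$, and define the following sets of points $z$:
\begin{gather*}
 \Omega=\{|s|<32,\ \Im s>0\},\qquad D=\{|s-3-3\rmi|\le1\},\\
 J=\{s\in[-32,32]\},\qquad J_0=\{s\in[-\tfrac12,\tfrac12]\}.
\end{gather*}
We call $\Omega$ a \emph{patch of scale $t$ on $\Gamma$}, with center $p$ and base $J$. Note that
\begin{equation}\label{eq:exp}
 |\rme^z|\ge\rme^t\ \text{ on }D,\qquad |\rme^z|\le\rme^{32t}\ \text{ on }\overline\Omega .
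\end{equation}

Let $z_0\in D$, and let $h$ be the harmonic measure of $\Omega$ at $z_0$. In the variable $\tau=(32+s)/(32-s)$, the patch is the first quadrant and $J$ is the positive axis. The image $\tau_0$ of $z_0$ has argument $\alpha\le4/34+4/28<\pi/8$. Therefore
\begin{equation}\label{eq:hm}
 h(J)=1-2\alpha/\pi\ge3/4,\qquad h(J_0)\ge h_0,
\end{equation}
where $h_0\in(0,1/2]$ is an absolute constant, by compactness of $D$.

We also need the lens $\Omega'=\{0<\arg\tau<2\alpha\}\subset\Omega$, which is bounded by $J$ and a circular arc. Let $h'$ be its harmonic measure at $z_0$. The map $\tau\mapsto\tau_0^2/\tau$ defines a M\"obius transformation $\iota$ of the variable $z$. It is an involution of $\Omega'$ that fixes $z_0$, preserves $h'$, and exchanges $J$ with the arc.

Both $\Omega$ and $\Omega'$ are convex, and by compactness their boundaries have distance at least $ct$ from $z_0$. Comparison with supporting half planes gives
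\begin{equation}\label{eq:dens}
 \mathrm{d}h,\ \mathrm{d}h'\le C|\mathrm{d}z|/t .
\end{equation}
Finally, we recall the Poisson--Jensen inequality. If $F$ is meromorphic near $\overline\Omega$, then
\begin{equation}\label{eq:PJ}
 \log|F(z_0)|\le\int\log|F|\dd h+\sum_a g_\Omega(z_0,a),
\end{equation}
where $g_\Omega$ is the Green function and $a$ runs through the poles in $\Omega$ with multiplicity. Poles on the boundary are allowed. The same holds for $\Omega'$.

\subsection{Any number of rounds}
\begin{proposition}\label{prop:any}
We have $N_\infty\ge c\Lambda$.
\end{proposition}

\begin{proof}
Let $\mu$ be normalized arc length on $\Gamma=[0,\zeta_L/2]$. We use only \eqref{eq:r}.

First suppose that $\Lambda\ge2L$. The vertical extent $H$ of $\Gamma$ is then at least $\Lambda/4$. Since $\Re z\ge-L/2$ on $\Gamma$, the set where $|r\rme^{-z}-1|>1/2$ has $\mu$-measure at most $16\eps$. For at least $H/\pi-2$ consecutive integers $j$, the part of $\Gamma$ where $|\Im z-j\pi|\le\pi/4$ has measure $\pi/(2H)$. All but at most $32\eps H/\pi$ of these parts contain a point with $|r\rme^{-z}-1|\le1/2$, and at such a point $(-1)^j\Re r>0$. Thus $\Re r$ changes sign at least $H/4$ times on $\Gamma$. As a function of arc length, $\Re r$ has a positive denominator and a numerator of degree at most $2N$. Hence $N\ge\Lambda/32$.

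Next suppose that $\Lambda<2L$. Let $\eta$ be a small absolute constant, put $t=\eta L$, and assume that $N\le\eta t$. The constants $C$ below do not depend on $\eta$. Take a patch of scale $t$ on $\Gamma$ with $|p|=t/2$, so that $J_0\subset\Gamma$. Put
\[
 Q(z)=\prod_{k=1}^N\frac{z-z_k}{\max\{|z_k-p|,64t\}},\qquad P=rQ,\qquad F=P-Q\rme^z .
\]
Then $|Q|\le2^N$ on $\overline\Omega$. The mean of $\log|z-z_k|$ over $D$ is at least $\log t-1/2$, and it is also at least its value at the center of $D$. Hence $|Q(z_0)|\ge C^{-N}$ for some $z_0\in D$.

The mean of $|r-\rme^z|^2$ over $J_0$ is at most $4\eps^2L\le\eps$, so the mean of $|P|^2$ over $J_0$ is at most $4^{N+1}$. Expanding $P$ in the Legendre polynomials of $J_0$ gives $|P|\le C^{N+1}$ on $\overline\Omega$. For small $\eta$ and large $L$, it follows from \eqref{eq:exp} that
\[
 |F(z_0)|\ge C^{-N}\rme^t-C^{N+1}\ge1 .
\]
On the other hand, $\log|F|\le Ct$ on $\partial\Omega$, and on $J_0$ we have
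\[
 \log|F|\le N\log2-L/2+\rme^{L/2}|r-\rme^z| .
\]
Since $F$ is entire, \eqref{eq:hm}--\eqref{eq:PJ} give $0\le-h_0L/2+C\eta L$. This is false for small $\eta$, and so $N>\eta^2L$.
\end{proof}

\subsection{One and two rounds}
Let $m\in\{1,2\}$. Our aim is to show $N_m\ge cS_m$. By Proposition~\ref{prop:any} and \eqref{eq:omega}, we may assume in this subsection that $\kappa<L$ and $N_m\le\Lambda^2$. Then $K=\rme^\kappa$, and both $\Lambda$ and $N_m$ are at most $\rme^\kappa$.

Let $\mu$ be the average over $t\in T$ of normalized arc length on $\Gamma_t$, and apply Lemma~\ref{lem:red}. On each $\Gamma_t$ we have $|\mathrm{d}z|\le\Lambda^2\dd\mu$. Put
\[
 E(w)=1+\sum_{k=1}^N\frac{3\Lambda}{|z_k-w|}.
\]
The next lemma gives each round its own variable. It shows that the resulting function is of moderate size when either variable lies in $\supp\mu$. In the lemma and its proof, $k$ runs through the first round and $j$ through the second.

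\begin{lemma}\label{lem:R}
There are a linear combination $R(z,w)$ of the functions $1$, $\phi_k(z)$, $\phi_j(w)$, $\phi_k(z)\phi_j(w)$, and a function $\Phi\ge1$ with $\int\Phi\dd\mu\le\rme^{C\kappa}$, such that $R(z,z)=r(z)$ and
\begin{gather}
 |R(z,w)|,\ |R(w,z)|\le\Phi(z)E(w),\label{eq:cross}\\
 |r(w)|\le\rme^{(m-1)L+C\kappa}E(w)^2\label{eq:glob}
\end{gather}
for $z\in\supp\mu$ and $|w|\le2\Lambda$.
\end{lemma}

\begin{proof}
Write
\[
 V_k=a_ke_0,\qquad V_j=a_je_0+\sum_ka_{jk}Y_k,\qquad X=c_0e_0+\sum_kc_kY_k+\sum_jc_jY_j .
\]
Put $b_{jk}=c_ja_{jk}a_k$ and
\begin{gather*}
 f_j=c_ja_j+\sum_kb_{jk}\phi_k,\qquad g_k=c_ka_k+\sum_jb_{jk}\phi_j,\\
 R(z,w)=c_0+\sum_kc_ka_k\phi_k(z)+\sum_jc_ja_j\phi_j(w)+\sum_{j,k}b_{jk}\phi_k(z)\phi_j(w).
\end{gather*}
Then $R(z,z)=r(z)$. The components of $X$ with labels $k$ and $j$ are
\[
 \delta_k\phi_k\Bigl(c_k+\sum_jc_ja_{jk}\phi_j\Bigr)\qquad\text{and}\qquad c_j\delta_j\phi_j,
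\]
and each has norm at most $2\eps$. Moreover, $\delta_k\ge\delta|a_k|$ and $\delta_j\ge\delta\|V_j\|$. The components of $c_jV_j$ with labels $0$ and $k$ are $f_j$ and $c_ja_{jk}\delta_k\phi_k$. Therefore, with norms in $L^2(\mu)$,
\begin{equation}\label{eq:noise}
 \|g_k\phi_k\|\le2K,\qquad \|f_j\|\,\|\phi_j\|\le2K,\qquad |b_{jk}|\,\|\phi_j\|\,\|\phi_k\|\le\frac{2\eps}{\delta^2}=2K^2\rme^L .
\end{equation}
Let $\Phi=1+|r|+\sum_j|f_j\phi_j|+\sum_k|g_k\phi_k|$. By the Cauchy--Schwarz inequality, $\int\Phi\dd\mu\le3+2NK$.

For every index $i$ we have $\phi_i(w)-\phi_i(z)=\phi_i(z)(w-z)/(z_i-w)$. Hence
\[
 R(z,w)-r(z)=\sum_jf_j(z)\phi_j(z)\frac{w-z}{z_j-w},\qquad
 R(w,z)-r(z)=\sum_kg_k(z)\phi_k(z)\frac{w-z}{z_k-w}.
\]
Since $|w-z|\le3\Lambda$, this proves \eqref{eq:cross}.

If $m=1$, then $r(w)=R(w,z)$, and \eqref{eq:glob} follows by integrating \eqref{eq:cross} with respect to $\mathrm{d}\mu(z)$. If $m=2$, we integrate instead the identity
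\[
 r(w)=R(z,w)+R(w,z)-r(z)+\sum_{j,k}b_{jk}\phi_j(z)\phi_k(z)\frac{(w-z)^2}{(z_j-w)(z_k-w)}
\]
and use the last bound in \eqref{eq:noise}.
\end{proof}

For a patch $\Omega$, let $s_k$ be the coordinate of $z_k$, and define its \emph{weight} by
\[
 \wt(\Omega)=\sum_{k:\,z_k\in\Omega}\Im s_k .
\]
The sum includes the shifts of all rounds. A shift close to the base has little weight, and this will allow us to add over the scales.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_1\ge32$ with the following property. Let $\Omega$ be a patch of scale $t\in[C_1\kappa,L/C_1]$ on one of the segments $\Gamma=\Gamma_{t'}$, $t'\in T$.
\begin{enumerate}
\item If $m=1$ and $J_0\subset\Gamma$, then $\wt(\Omega)\ge cL$.
\item If $m=2$ and $J\subset\Gamma$, then $\wt(\Omega)\ge ct$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose $z_0$. The Green functions of $\Omega$ and $\Omega'$ are at most that of the half plane $\Im s>0$. Put
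\[
 G(z)=\sum_{z_k\in\Omega}\log\left|\frac{s-\bar s_k}{s-s_k}\right|\le\sum_{z_k\in\Omega}\frac{2\Im s_k}{|s-s_k|}.
\]
The mean of $G$ over $D$ is at most $4\wt(\Omega)$, so $G\le8\wt(\Omega)$ on at least half of $D$. The disks of radius $t/(2\sqrt N)$ about the shifts cover at most a quarter of $D$. Thus some $z_0\in D$ satisfies
\begin{equation}\label{eq:z0}
 G(z_0)\le8\wt(\Omega),\qquad E(z_0)\le\rme^{C\kappa}.
\end{equation}

Next we estimate two boundary integrals. The length of a convex curve inside a disk of radius $\rho$ is at most $2\pi\rho$. With \eqref{eq:dens}, this gives $\int|a-w|^{-1/2}\dd h(w)\le C$ for every $a\in\bbC$. By Jensen's inequality,
\begin{equation}\label{eq:ints}
 \int\log E\dd h\le2\log\int E^{1/2}\dd h\le C\kappa,\qquad
 \int_{J\cap\Gamma}\log^+\psi\dd h\le\log\Bigl(1+C\Lambda^2\int\psi\dd\mu\Bigr)
\end{equation}
for every $\psi\ge0$. The same bounds hold for $h'$.

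Apply \eqref{eq:PJ} to $r-\rme^z$. On $J\cap\Gamma$ we use \eqref{eq:ints} with $\psi=|r-\rme^z|/\eps$. On the rest of the boundary we use \eqref{eq:exp} and \eqref{eq:glob}, noting that $|z|\le2\Lambda$ on $\overline\Omega$. With $\chi=h(J\cap\Gamma)$, we obtain
\[
 \log|r(z_0)-\rme^{z_0}|\le-\chi L+(1-\chi)(m-1)L+32t+C\kappa+G(z_0).
\]
By \eqref{eq:hm}, the first two terms add up to at most $-h_0L$ in both cases. For large $C_1$, therefore,
\begin{equation}\label{eq:close}
 \log|r(z_0)-\rme^{z_0}|\le-h_0L/2+G(z_0).
\end{equation}

Let $m=1$. By \eqref{eq:glob} and \eqref{eq:z0}, $|r(z_0)|\le\rme^{C\kappa}\le\rme^{t/2}$, whereas $|\rme^{z_0}|\ge\rme^t$. The left side of \eqref{eq:close} is thus nonnegative, and $G(z_0)\ge h_0L/2$.

Let $m=2$. Consider the rational function
\[
 F(z)=R(z,\iota(z)),\qquad F(z_0)=r(z_0).
\]
At every point of $\partial\Omega'$, one of $z$ and $\iota(z)$ belongs to $J\subset\supp\mu$. By \eqref{eq:cross}, $|F(z)|\le\Phi(z)E(\iota(z))$ on $J$, and $|F(z)|\le\Phi(\iota(z))E(z)$ on the arc. Since $\iota$ preserves $h'$, \eqref{eq:ints} gives $\int\log|F|\dd h'\le C\kappa$.

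The poles of $F$ in $\Omega'$, counted with multiplicity, are among the shifts of the first round and the images under $\iota$ of the shifts of the second round. Also $g_{\Omega'}(z_0,\iota(a))=g_{\Omega'}(z_0,a)$. Hence \eqref{eq:PJ} on $\Omega'$ gives
\[
 \log|r(z_0)|\le C\kappa+G(z_0).
\]
If $G(z_0)\le t/2$ and $C_1$ is large, then $|r(z_0)|\le\rme^{3t/4}$, and $|r(z_0)-\rme^{z_0}|\le1$ by \eqref{eq:close}. This contradicts \eqref{eq:exp}, so $G(z_0)>t/2$.

In both cases the assertion follows from \eqref{eq:z0}.
\end{proof}

\begin{proposition}\label{prop:low}
We have $N_1\ge cS_1$ and $N_2\ge cS_2$.
\end{proposition}

\begin{proof}
Let $T'=T\cap[C_1\kappa,L/C_1]$. It omits a bounded number of elements at each end of $T$, and neighboring terms of $S_m$ differ by a factor of at most $2$. If $T'$ is empty, then $S_m\le C\Lambda$ and Proposition~\ref{prop:any} applies. Otherwise it suffices to bound the part of $S_m$ with $t\in T'$.

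We use the following count. Consider patches on one segment with scales in $T'$, such that patches of equal scale are disjoint. A shift at distance $\varrho$ from the line of the segment contributes at most $\varrho/t$ at scale $t$, and nothing unless $t>\varrho/32$. Its total contribution to all the weights is therefore at most $64$.

First consider the scales with $\omega(t)\ge2^{10}t$. Let $T_i$ be the set of such $t\in T'$ with $2^i\le\omega(t)<2^{i+1}$. For nonempty $T_i$, use the segment $\Gamma_{\min T_i}$. On it, $\Re z\ge-t$ for every $t\in T_i$. Its part with $2^{i-1}\le|z|\le2^i$ has length $2^{i-1}\ge256t$, so it contains the bases of at least $c\,\omega(t)/t$ disjoint patches of scale $t$. These patches lie in the annulus $2^{i-1}<|z|<2^i$, and the annuli are disjoint. Lemma~\ref{lem:local} gives
\[
 64N\ge c\sum_i\sum_{t\in T_i}\frac{L\omega(t)}t\quad(m=1),\qquad
 64N\ge c\sum_i\sum_{t\in T_i}\omega(t)\quad(m=2).
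\]

The remaining scales have $\omega(t)<2^{10}t$. They contribute at most $2^{11}L$ to $S_2$, and $L\le CN_2$ by Proposition~\ref{prop:any}. They contribute at most $2^{10}L|T'|$ to $S_1$. For $m=1$ and each $t\in T'$, take one patch of scale $t$ on $\Gamma_L$ with $|p|=t/2$. Then $J_0\subset\Gamma_L$, and Lemma~\ref{lem:local} gives $64N\ge cL|T'|$.
\end{proof}

\section{Computing $\rme^A\bmb$ with the optimal number of solves}\label{sec:upper}
In this section we give three algorithms that match the lower bounds. All their shifts lie in the open right half plane.

\subsection{Rational approximations and their weights}
Let $\|f\|_\infty$ be the supremum of $|f|$ on the closed left half plane. A \emph{resolvent sum} is a function $f(z)=c_0+\sum_jc_j/(\xi_j-z)$ with distinct nodes satisfying $\Re\xi_j>0$. Put
\[
 \|f\|_*=|c_0|+\sum_j\frac{|c_j|}{\Re\xi_j}\ \ge\ \|f\|_\infty .
\]
By \eqref{eq:fwd}, one round with one solve per node computes $f(A)\bmv$ with error at most $\delta\|f\|_*\|\bmv\|$. In the algorithms, the sign $\approx$ denotes this computation.

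For $\Re a>0$, let $\beta_a(z)=(z+\bar a)/(z-a)$. A \emph{Blaschke product} of degree $d\ge1$ is a function $\Theta=\beta_{a_1}\cdots\beta_{a_d}$. Its modulus is less than $1$ for $\Re z<0$ and greater than $1$ for $\Re z>0$, and $\Theta(\infty)=1$. Let $\calR(\Theta)$ be the space of functions $P(z)/\prod_k(z-a_k)$, where $P$ is a polynomial of degree at most $d$. The maximum principle for $f/\Theta$ gives
\begin{equation}\label{eq:BW}
 |f(z)|\le\|f\|_\infty|\Theta(z)|\qquad(f\in\calR(\Theta),\ \Re z\ge0).
\end{equation}

\begin{lemma}\label{lem:level}
Let $\Theta$ be a Blaschke product of degree $d$, and let $\rho\ge2$. There is $\lambda=\lambda(\Theta,\rho)$ with $\rho\le|\lambda|\le2\rho$ such that $\Theta(z)=\lambda$ has $d$ simple roots $\xi_j$ and the following holds. For every $f\in\calR(\Theta)$, the function $\tilde f=f/(1-\Theta/\lambda)$ is a resolvent sum with nodes $\xi_j$, and
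\[
 \|\tilde f-f\|_\infty\le\frac{\|f\|_\infty}{\rho-1},\qquad
 \|\tilde f\|_*\le2\|f\|_\infty+2d^2\max_j|f(\xi_j)|\le5d^2\rho\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
For all but finitely many $\lambda$ with $|\lambda|>1$, there are $d$ simple roots in the right half plane, and
\[
 \tilde f(z)=\frac{f(\infty)}{1-1/\lambda}+\sum_j\frac{f(\xi_j)c_j}{\xi_j-z},\qquad c_j=\frac{\lambda}{\Theta'(\xi_j)} .
\]
We average over $\lambda$. With $\mathrm{d}S$ denoting area, the substitution $\lambda=\Theta(\xi)$ gives
\[
 \int_{\rho<|\lambda|<2\rho}\sum_j\frac{|c_j|^2}{(\Re\xi_j)^2}\frac{\mathrm{d}S(\lambda)}{|\lambda|^2}
 \le\int_{|\Theta|\ge2}\frac{\mathrm{d}S(\xi)}{(\Re\xi)^2}.
\]
The set $\{|\Theta|\ge2\}$ is covered by the $d$ disks $\{|\beta_{a_k}|\ge2^{1/d}\}$. The integral over each disk is its hyperbolic area, $4\pi/(4^{1/d}-1)\le2\pi d/\log2$. The annulus has measure $2\pi\log2$ with respect to $\mathrm{d}S/|\lambda|^2$. Hence some admissible $\lambda$ satisfies $\sum_j|c_j|^2/(\Re\xi_j)^2\le4d^2$, and then $\sum_j|c_j|/\Re\xi_j\le2d^2$. The bounds on $\|\tilde f\|_*$ follow from this and \eqref{eq:BW}. The remaining bound follows from $\tilde f-f=f\Theta/(\lambda-\Theta)$.
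\end{proof}

For $t\in T$, let $\gamma_t$ be the least power of two with $\gamma_t\ge2^{10}\omega(t)$, and put
\[
 \theta_t=\prod_{\gamma\in\{2^{10},2^{11},\dots,\gamma_t\}}\beta_\gamma^{4\gamma}.
\]
Then $\deg\theta_t\le8\gamma_t\le C\omega(t)$, and $\theta_s$ is a factor of $\theta_t$ for $s\le t$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:p}
For $t\in T$ there is $p_t\in\calR(\theta_t)$ such that $\|p_t\|_\infty\le2$ and $|p_t(z)-\rme^z|\le\rme^{-3t}$ for all $z\in W+(-\infty,0]$.
\end{lemma}

\subsection{One round}
We assume here that $\kappa<L$. The case $\kappa=L$ is covered by Proposition~\ref{prop:two}. Algorithm~\ref{alg:1} is a quadrature formula on a vertical line, with nodes adapted to $W$.

\begin{algorithm}[ht]
\caption{Computing $\rme^A\bmb$ in one round}\label{alg:1}
\begin{algorithmic}[1]
\Statex \textbf{Input} $W$, $\eps$, $\delta$ with $\kappa<L$, and $\bmb$
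\State $\sigma=\kappa/4$, \quad $\Theta=\theta_L\prod_{t\in T}\beta_{\gamma_t}^{\lceil32L\gamma_t/t\rceil}$
\State $r(z)=\rme^\sigma p_L(z-\sigma)/(1+\Theta(z-\sigma))$
\Statex \textbf{Output} $\bmx\approx r(A)\bmb$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:one}
If $\kappa<L$, Algorithm~\ref{alg:1} has error at most $\eps$ and uses at most $CS_1$ solves. All its shifts have real part $\sigma$.
\end{proposition}

\begin{proof}
The degree $d$ of $\Theta$ is at most $CS_1$. Its poles $a_k$ are positive, and $\sum_ka_k\le d\gamma_L\le C\Lambda^3$. On the imaginary axis,
\[
 \Theta'(z)/\Theta(z)=\sum_k\frac{2a_k}{a_k^2-z^2}>0 .
\]
Thus $\Theta=-1$ has $d$ simple roots $\rmi y_j$ on that axis, and
\[
 \frac1{1+\Theta(z)}=\frac12+\sum_j\frac{c_j}{\rmi y_j-z},\qquad c_j>0 .
\]
Comparing the coefficients of $1/z$ at infinity gives $\sum_jc_j=\frac12\sum_ka_k$. Consequently $|1+\Theta(z-\sigma)|^{-1}\le C\Lambda^3$ on $W$. Since $p_L\in\calR(\Theta)$, we also have
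\[
 r(z)=\frac{\rme^\sigma p_L(\infty)}2+\sum_j\frac{c_j\rme^\sigma p_L(\rmi y_j)}{\sigma+\rmi y_j-z},\qquad \|r\|_*\le C\rme^{\kappa/4}\Lambda^3 .
\]

Next we show that $|\rme^z\Theta(z-\sigma)|\le\eps^2$ on $W$. This is clear if $\Re z\le-2L$. Otherwise $x=\sigma-\Re z$ lies in $[\kappa/4,3L]$. Since $\min T<2\kappa$, there is $t\in T$ with $t/8\le x\le3t$. Then $|z-\sigma|\le\omega(3t)+\sigma\le\gamma_t$, and
\[
 |\beta_{\gamma_t}(z-\sigma)|^2=1-\frac{4\gamma_tx}{|z-\sigma-\gamma_t|^2}\le\exp\Bigl(-\frac t{8\gamma_t}\Bigr).
\]
Hence $|\Theta(z-\sigma)|\le\rme^{-2L}$, as required.

Lemma~\ref{lem:p} gives $|\rme^\sigma p_L(z-\sigma)-\rme^z|\le\eps^2$ on $W$. Therefore $|r-\rme^z|\le C\Lambda^3\eps^2\le C\eps^{3/2}$ on $W$, because $\Lambda^6\le K<1/\eps$. The error caused by the solves is at most $\delta\|r\|_*\le C\eps K^{-1/4}$. By \eqref{eq:CP}, the total error is at most $\eps$ when $\eps_0$ is small.
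\end{proof}

\subsection{Two rounds}
We write an accurate approximation as a telescoping sum of corrections, and we split each correction into two factors. The first factor has large weights. The second has moderate weights and is small on $W$, so it damps the errors made in applying the first.

For $t\in T$, put $\Theta_t=\theta_t^4$ and
\[
 r_t=\frac{p_t}{1-\Theta_t/\lambda(\Theta_t,100\rme^t)},\qquad
 B_t=\frac{1-\Theta_t/\lambda(\Theta_t,2)}{1-\Theta_t/\lambda(\Theta_t,100\rme^{t/2})}.
\]
Let $t_0=\min T$. For $t>t_0$, put $\Delta_t=(r_t-r_{t/2})/B_t$. Then
\begin{equation}\label{eq:tele}
 r_L=r_{t_0}+\sum_{t\in T,\ t>t_0}\Delta_tB_t .
\end{equation}

\begin{algorithm}[ht]
\caption{Computing $\rme^A\bmb$ in two rounds}\label{alg:2}
\begin{algorithmic}[1]
\Statex \textbf{Input} $W$, $\eps$, $\delta$, $\bmb$
\State $\bmx_{t_0}\approx r_{t_0}(A)\bmb$, \quad $\bmy_t\approx B_t(A)\bmb$ \ $(t\in T,\ t>t_0)$ \Comment{Round 1}
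\State $\bmx_t\approx\Delta_t(A)\bmy_t$ \ $(t\in T,\ t>t_0)$ \Comment{Round 2}
\Statex \textbf{Output} $\bmx=\sum_{t\in T}\bmx_t$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:two}
Algorithm~\ref{alg:2} has error at most $\eps$ and uses at most $CS_2$ solves. If $\kappa=L$, it uses only one round, and $S_1=S_2=\Lambda$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:level} and~\ref{lem:p} give $|r_t-\rme^z|\le\rme^{-t}/20$ on $W$. On the closed left half plane, $1/3\le|B_t|\le2$. Hence $|\Delta_t|\le C\rme^{-t/2}$ on $W$. At the nodes of $r_t$, \eqref{eq:BW} gives $|p_t|\le2|\Theta_t|^{1/4}\le C\rme^{t/4}$. By Lemma~\ref{lem:level},
\[
 \|r_t\|_*\le C\Lambda^2\rme^{t/4},\qquad \|B_t\|_*\le C\Lambda^2\rme^{t/2},\qquad \|1/B_t\|_*\le C\Lambda^2 .
\]

We claim that $\|\Delta_t\|_*\le C\Lambda^2$. Let $s\in\{t/2,t\}$. At a node of $r_s$ we have $|\Theta_t|\ge|\Theta_s|\ge100\rme^{t/2}$, and so
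\[
 \frac1{|B_t|}\le\frac{1+|\Theta_t|/(100\rme^{t/2})}{|\Theta_t|/4-1}\le C\rme^{-t/2}.
\]
At the nodes of $1/B_t$, and at infinity, we have $|\Theta_s|\le|\Theta_t|\le4$, and so $|r_s|\le C$. In particular, the two sets of nodes are disjoint, and $r_s/B_t$ is a resolvent sum. Each of its residues is a residue of one factor multiplied by the value of the other. Thus
\[
 \|r_s/B_t\|_*\le C\rme^{-t/2}\|r_s\|_*+C\|1/B_t\|_*\le C\Lambda^2,
\]
which proves the claim. At most $4\deg\Theta_t\le C\omega(t)$ solves are used for each $t$.

The error in $\bmy_t$ is at most $C\Lambda^2\rme^{t/2}\delta\le C$, so $\|\bmy_t\|\le C$. By \eqref{eq:CP}, multiplication by $\Delta_t(A)$ reduces this error to at most $C\Lambda^2\delta$. The solves of the second round add at most $\delta\|\Delta_t\|_*\|\bmy_t\|\le C\Lambda^2\delta$. Since $t_0<2\kappa$, \eqref{eq:tele} gives
\[
 \|\bmx-r_L(A)\bmb\|\le C\Lambda^2\delta\,(\rme^{\kappa/2}+|T|)\le C\eps/\Lambda .
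\]
The last step uses $\delta\le\eps\Lambda^{-6}$ and $\delta\le\eps\rme^{-\kappa}$. Finally, $\|r_L(A)-\rme^A\|\le\eps/8$ by \eqref{eq:CP}. If $\kappa=L$, then $T=\{L\}$ and the second round is empty.
\end{proof}

\subsection{Three rounds}
Let $r$ be as in Theorem~\ref{thm:three}. Its poles $a_1,\dots,a_d$, listed with multiplicity, lie in the open right half plane. We may assume that $d^4\delta\le1/4$, since otherwise the output $\bmx=\bm{0}$ suffices. In this subsection we use the notation
\[
 \Theta_k=\beta_{a_1}\cdots\beta_{a_k},\quad \Theta=\Theta_d,\quad \rho=\delta^{-1/2},\quad
 \lambda_1=\lambda(\Theta,\rho),\quad \lambda_2=\lambda(\Theta,2),\quad g=\frac r{1-\Theta/\lambda_2}.
\]
Let $\xi_1,\dots,\xi_d$ be the nodes of $g$, and put
\[
 \Psi=\Theta\,\beta_{\xi_1}\cdots\beta_{\xi_d},\qquad \lambda_3=\lambda(\Psi,\rho),\qquad f_k=g\,\Theta/\Theta_k\in\calR(\Psi).
\]
Algorithm~\ref{alg:3} first computes all the vectors $\Theta_k(A)\bmb$ to about half the available digits. It then measures the defects in their recurrence, and finally corrects for them.

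\begin{algorithm}[ht]
\caption{Computing $r(A)\bmb$ in three rounds}\label{alg:3}
\begin{algorithmic}[1]
\Statex \textbf{Input} $r$, $\delta$, $\bmx_0=\bmb$
\State $\bmx_k\approx[\Theta_k/(1-\Theta/\lambda_1)](A)\,\bmb$ \ $(1\le k\le d)$ \Comment{Round 1}
\State $\bms_k\approx\beta_{a_k}(A)\bmx_{k-1}-\bmx_k$ \ $(1\le k\le d)$, \quad $\bmy\approx g(A)(\bmb-\bmx_d/\lambda_2)$ \Comment{Round 2}
\State $\bmy'\approx\sum_{k=1}^d[f_k/(1-\Psi/\lambda_3)](A)\,\bms_k$ \Comment{Round 3}
\Statex \textbf{Output} $\bmx=\bmy-\bmy'/\lambda_2$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The functions in Round 1 have the same $d$ nodes and act on the same vector, so this round takes $d$ solves. Round 2 takes $2d$ solves. The functions in Round 3 have the same $2d$ nodes. If their coefficients at the $j$th node are $c_{kj}$, we solve there once, with right-hand side $\sum_kc_{kj}\bms_k$. The total is $5d$.

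By Lemma~\ref{lem:level} and \eqref{eq:CP},
\[
 \|\bmx_k-\Theta_k(A)\bmb\|\le C(\rho^{-1}+d^2\rho\delta)\le Cd^2\sqrt\delta ,\qquad \|\bmx_k\|\le C .
\]
Hence the exact defects $\hat{\bms}_k=\beta_{a_k}(A)\bmx_{k-1}-\bmx_k$ have norm at most $Cd^2\sqrt\delta$. By telescoping, $\sum_k(\Theta/\Theta_k)(A)\hat{\bms}_k=\Theta(A)\bmb-\bmx_d$. Since $r=g\,(1-\Theta/\lambda_2)$, it follows that
\begin{equation}\label{eq:defect}
 r(A)\bmb=g(A)(\bmb-\bmx_d/\lambda_2)-\frac1{\lambda_2}\sum_{k=1}^df_k(A)\hat{\bms}_k .
\end{equation}
We have $\|g\|_*\le10d^2$, so $\bmy$ differs from the first term of \eqref{eq:defect} by at most $Cd^2\delta$. We also have $\|\beta_{a_k}\|_*=3$, so $\|\bms_k-\hat{\bms}_k\|\le C\delta$. Since $\|f_k\|_\infty\le2$, Lemma~\ref{lem:level} gives
\[
 \Bigl\|\bmy'-\sum_kf_k(A)\hat{\bms}_k\Bigr\|\le Cd\delta+C(\rho^{-1}+d^2\rho\delta)\sum_k\|\bms_k\|\le Cd^5\delta .
\]
Together with \eqref{eq:defect}, this proves the theorem.
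\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assertions for one and two rounds follow from Propositions~\ref{prop:low}, \ref{prop:one} and~\ref{prop:two}. For three rounds, apply Theorem~\ref{thm:three} to $p_L/2$, with $\eps\Lambda^{-6}\ge\delta$ in place of $\delta$, and double the output. This takes at most $C\Lambda$ solves. The error is at most $C\eps/\Lambda+(1+\sqrt2)\eps^3\le\eps$. With Proposition~\ref{prop:any}, we obtain $c\Lambda\le N_\infty\le N_m\le N_3\le C\Lambda$ for $m\ge3$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Standard numerical ranges}
Put $\ell=|T|=1+\lfloor\log_2(L/\kappa)\rfloor$. Under \eqref{eq:hyp}, Theorem~\ref{thm:main} gives the following orders, uniformly in the parameters $0\le\vartheta<\pi/2$, $P>0$ and $H>0$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|c|c}
 W & \omega(t) & N_1 & N_2 & N_3\\ \hline
 |\arg(-z)|\le\vartheta & t/\cos\vartheta & L\ell/\cos\vartheta & L/\cos\vartheta & L/\cos\vartheta\\
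 (\Im z)^2\le-P\Re z & t+\sqrt{Pt} & L\ell+L\sqrt{P/\kappa} & L+\sqrt{PL} & L+\sqrt{PL}\\
 \Re z\le0,\ |\Im z|\le H & t+H & L\ell+HL/\kappa & L+H\ell & L+H\\
 {[-\rmi H,\rmi H]},\ H\ge L & H & HL/\kappa & H\ell & H
\end{array}
\]
The first row with $\vartheta=0$ is the Hermitian case. If $\eps/\delta$ is a fixed power $L^q$ with $q\ge6$, one round needs order $L\log L$ solves. Thus the rate $\exp(-cN/\log N)$ cannot be improved in order in one round, whereas two rounds give geometric convergence.

The second row contains the convection--diffusion problems tested in \cite{TSKZ}. Indeed, take a Galerkin matrix of $\nu\Delta-\bm{c}\cdot\nabla$, with constant coefficients and Dirichlet conditions, in an $L^2$-orthonormal basis. The point $z$ of its numerical range given by a normalized function $u$ satisfies $\Re z=-\nu\|\nabla u\|^2$ and $|\Im z|\le\|\bm{c}\|\,\|\nabla u\|$. Hence we may take $P=\|\bm{c}\|^2/\nu$.

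In the last row, take $H=L$ and $\delta=\eps L^{-q}$ with fixed $q\ge6$. The three orders are $L^2/\log L$, $L\log L$ and $L$, with constants depending on $q$. In particular, Theorem~\ref{thm:three} is false for two rounds, even if $5d$ is replaced by any constant multiple of $d$ and $d^5$ by any power of $d$. Otherwise, applying it to $p_L/2$ would give $N_2=O(L)$ for large $q$.

\subsection{The weights of a quadrature formula}
The bound for one round can be stated without reference to algorithms.

\begin{corollary}
Let $W$ satisfy \eqref{eq:W}, let $\eps\le\eps_0$ and $L\le\Lambda<\infty$, and let $\Lambda^6\le K<\infty$. Suppose that $z_1,\dots,z_N\notin W$ and
\[
 \sup_{z\in W}\Bigl|\rme^z-c_0-\sum_{k=1}^N\frac{c_k}{z_k-z}\Bigr|\le\frac\eps5,\qquad
 \sum_{k=1}^N\frac{|c_k|}{\dist(z_k,W)}\le\frac K2 .
\]
Then $N\ge cS_1\ge cL\log_2(L/\kappa)$, where $\kappa=\min\{\log K,L\}$.
\end{corollary}

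\begin{proof}
Take $\delta=\eps/K$. By \eqref{eq:CP} and \eqref{eq:fwd}, formula \eqref{eq:quad} is a one-round algorithm with error at most $(1+\sqrt2)\eps/5+\eps/2\le\eps$. Apply Theorem~\ref{thm:main} and \eqref{eq:omega}.
\end{proof}

On the negative real axis we have $\Lambda=L$. If a sequence of formulas converges there geometrically, then $N=O(L)$, and the corollary forces $\log K$ to be at least proportional to $L$. Thus $\sum_k|c_k|/\dist(z_k,W)$ grows exponentially in $N$ for every such sequence, wherever its nodes are placed.

\section{Conclusion}\label{sec:concl}
Under \eqref{eq:W} and \eqref{eq:hyp}, we determined the order of the number of inexact shifted solves needed for $\rme^A\bmb$, for every number of rounds. When $\delta>\eps^2$, nodes on one vertical line, as in \cite{TSKZ}, attain the optimal order for one round if they are suitably distributed. The extra cost caused by inexact solves disappears after three rounds, and in general not before.

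We have not optimized the constants or the exponent in \eqref{eq:hyp}, and the algorithms have not been tested numerically. Practical versions of Algorithms~\ref{alg:2} and~\ref{alg:3}, sharp constants, and lower bounds for randomized algorithms are left for future work.

\appendix
\section{Proof of Lemma~\ref{lem:p}}\label{app}
We multiply $\rme^z$ by an entire cutoff function, expand the product in powers of a Cayley transform, and truncate. Write $\gamma=\gamma_t$ and $z=x+\rmi y$. Let $q=\gamma/16$, which is an even integer with $q\ge64t$. Define
\[
 k(s)=k_0\Bigl(\frac{\sin(s/2q)}{s/2q}\Bigr)^q,\qquad
 \chi(z)=\int_{-\gamma/2}^{\gamma/2}k(s+\rmi z)\dd s,\qquad f(z)=\rme^z\chi(z),
\]
where $k_0$ is chosen so that $\int_{\mathbb R}k=1$. The power in $k$ is at least $1/2$ on $[-1,1]$, so $k_0\le1$. For complex $s$ we therefore have
\[
 |k(s)|\le(2q/|s|)^q\,\rme^{|\Im s|/2}.
\]
The function $\chi$ has exponential type at most $1/2$, and $0\le\chi\le1$ on the imaginary axis. The Phragm\'en--Lindel\"of theorem gives $|\chi(z)|\le\rme^{|x|/2}$. By Cauchy's theorem, $\int_{\mathbb R}k(s+\rmi z)\dd s=1$ for every $z$. It follows that
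\begin{align}
 |f(z)|&\le\rme^{x/2} &&(x\le0),\label{eq:a1}\\
 |f(z)-\rme^z|&\le2\int_{6q}^\infty(2q/s)^q\dd s\le16\cdot3^{-q} &&(x\le0,\ |y|\le\gamma/8),\label{eq:a2}\\
 |f(z)|&\le\gamma\Bigl(\frac\gamma{4|z|}\Bigr)^q\rme^{x+|x|/2} &&(|z|\ge\gamma).\label{eq:a3}
\end{align}

The map $w=\beta_\gamma(z)$ takes the left half plane onto the unit disk. By \eqref{eq:a3}, $f$ is a continuous function of $w$ on the closed disk. Let $\sum_jF_jw^j$ be its Taylor series. Then
\[
 |F_{j+1}|=\frac1{2\pi}\left|\int_{\rmi\mathbb R}f(z)\,\beta_\gamma(z)^{-j}\frac{2\gamma}{(z+\gamma)^2}\dd z\right| .
\]
The integrand is holomorphic in the right half plane. For $j\ge4\gamma$, put $Y=\sqrt{j\gamma}/2\ge\gamma$, and replace $[-\rmi Y,\rmi Y]$ by the right semicircle of radius $Y$. On the semicircle,
\[
 |\beta_\gamma(z)|^{-j}=\Bigl(1-\frac{4\gamma x}{|z+\gamma|^2}\Bigr)^{j/2}\le\exp\Bigl(-\frac{j\gamma x}{2Y^2}\Bigr)=\rme^{-2x}.
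\]
Thus $|f\beta_\gamma^{-j}|\le\gamma(\gamma/(4Y))^q$ on the whole new contour. On this contour, $\int2\gamma|z+\gamma|^{-2}|\mathrm{d}z|\le2\gamma(\pi+2)/Y\le4\pi$. Hence
\[
 \sum_{j\ge4\gamma}|F_{j+1}|\le2\gamma\,4^{-q}\sum_{j\ge4\gamma}(4\gamma/j)^{q/2}\le10\gamma^24^{-q}.
\]

Let $p_t=\sum_{j=0}^{4\gamma}F_j\beta_\gamma^j\in\calR(\theta_t)$. For $q\ge64$ we have $10\gamma^24^{-q}+16\cdot3^{-q}\le\rme^{-q}$. By \eqref{eq:a1} and \eqref{eq:a2}, for $x\le0$,
\[
 |p_t(z)|\le\rme^{x/2}+\rme^{-64t},\qquad\text{and}\qquad |p_t(z)-\rme^z|\le\rme^{-64t}\ \text{ if }|y|\le\gamma/8 .
\]
In particular $\|p_t\|_\infty\le2$. Let $z\in W+(-\infty,0]$. If $x\ge-8t$, then $|y|\le\omega(8t)\le8\omega(t)\le\gamma/8$, and the second bound applies. If $x<-8t$, the first bound gives $|p_t(z)-\rme^z|\le\rme^{-4t}+\rme^{-64t}+\rme^{-8t}\le\rme^{-3t}$. \qed

\end{document}
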